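# Pathwise Concave Mirsky Inequality and Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The concave Mirsky inequality bounds the net displacement of the singular values between two matrices $X$ and $Y$, measured through a concave function $f:\mathbb{R}_+\to\mathbb{R}_+$ with $f(0)=0$. We show that the total distance they travel along the segment from $Y$ to $X$, all oscillations included, is at most $2\sum_\ell f(\sigma_\ell(X-Y)/2)$, and that this is optimal. The proof rests on an estimate for level crossings, valid along any $C^1$ curve whose divided-difference operator is of trace class. This estimate also strengthens, for matrices, the Hundertmark–Simon bound on the spectral shift function. We then use it to characterize the stable null space property, up to a factor $4$, by the climbing met on the straight way to the low-rank solution.

*Key words and phrases:* Mirsky inequality, singular values, total variation, level crossings, spectral shift function, concave minimization, low-rank recovery

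*AMS classification:* 15A18, 15A22, 15A45, 47A55, 90C26.

---

Low-rank matrices can be recovered from few linear measurements by minimizing a penalty $\sum_i f(\sigma_i(\cdot))$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and $f$ belongs to the class

$$\mathcal F:=\{f:\mathbb{R}_+\to\mathbb{R}_+ \text{ concave with } f(0)=0\}.$$

Behind the analysis of this strategy lies the concave Mirsky inequality. With $n:=\min\{n_1,n_2\}$, it reads

$$\sum_{i=1}^n|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_{\ell=1}^n f(\sigma_\ell(X-Y))\qquad\text{for all } f\in\mathcal F,\ X,Y\in\mathbb{C}^{n_1\times n_2}.\tag{1}$$

Conjectured by W. Miao, it was proved by Audenaert [1], who bounded any $k$ terms on the left by the first $k$ terms on the right. Foucart [4] gave a short proof of (1) by walking from $Y$ to $X$ in rank-one steps.

What happens if one walks straight? Set $s_i(t):=\sigma_i((1-t)Y+tX)$. For a real function $g$ on a compact interval, define its rise, its fall, and its total variation by

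$$V^\pm(g):=\sup_{t_0<\cdots<t_m}\sum_{j=1}^m\big(g(t_j)-g(t_{j-1})\big)_\pm,\qquad V(g):=V^+(g)+V^-(g).$$

Singular values can go up and down many times along a segment, and (1) sees none of it. We ask whether, for some absolute constant $C$,

$$\sum_{i=1}^nV(f\circ s_i)\overset{?}{\le}C\sum_{\ell=1}^nf(\sigma_\ell(X-Y)).$$

For $f=\mathrm{id}$, it is enough to apply the classical Mirsky inequality on each piece of a subdivision. This fails for $f(x)=x^q$, $0<q<1$, where $m$ equal pieces cost a factor $m^{1-q}$. The rank-one steps of [4] do not help either, since a variation depends on the path.

The closest earlier result that we know concerns a Hermitian pencil $A+tB$, $0\le t\le1$. Its spectral shift function counts the upward passages of eigenvalues through a given level *minus* the downward passages. Hundertmark and Simon [6] obtained optimal bounds for this function in terms of the singular values of $B$. Our question requires counting passages without any cancellation. At a fixed level, such counts were estimated through inertia by Nakatsukasa and Noferini [8], whereas we need estimates that reflect the size of the perturbation.

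The answer is positive, with best constant $C=2$. More precisely, each singular value of $X-Y$ is shared between the rise and the fall, in a way that does not depend on $f$.

**Theorem 1.** Let $X,Y\in\mathbb{C}^{n_1\times n_2}$, let $s_i(t)=\sigma_i((1-t)Y+tX)$ for $t\in[0,1]$, and let $S\subseteq\{1,\ldots,n\}$. There exist $p_\ell^\pm\ge0$ with $p_\ell^++p_\ell^-\le1$ for each $\ell$ and $\sum_\ell(p_\ell^++p_\ell^-)\le|S|$ such that

$$\sum_{i\in S}V^\pm(f\circ s_i)\le\sum_{\ell=1}^nf\big(p_\ell^\pm\,\sigma_\ell(X-Y)\big)\qquad\text{for all }f\in\mathcal F.\tag{2}$$

In particular,

$$\sum_{i=1}^nV(f\circ s_i)\le2\sum_{\ell=1}^nf\Big(\frac{\sigma_\ell(X-Y)}{2}\Big)\qquad\text{for all }f\in\mathcal F,\tag{3}$$

with equality when $X=-Y$. More generally, for $S=\{1,\ldots,n\}$, any prescribed difference $X-Y$, and any prescribed $p_\ell^\pm\ge0$ with $p_\ell^++p_\ell^-=1$, some pair $(X,Y)$ gives equality in (2) for both signs and all $f\in\mathcal F$.

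We shall deduce this from a statement about curves. Let $Z$ be a $C^1$ matrix-valued function on a compact interval $J$ and let $T\subseteq J$ be a set of positive Lebesgue measure $|T|$. The role of $X-Y$ is taken over by the *divided-difference operator* of $Z$ on $T$. It acts between vector-valued $L_2(T)$ spaces as the integral operator with continuous kernel

$$D_Z(t,u):=\frac{Z(t)-Z(u)}{t-u}\quad(t\ne u),\qquad D_Z(t,t):=Z'(t).$$

For the segment $Z(t)=(1-t)Y+tX$, this kernel is constant and the nonzero singular values of the operator are those of $|T|(X-Y)$. In general, we write $s_i(t):=\sigma_i(Z(t))$ and count the upward and downward crossings of a level $y>0$ by

$$N_S^\pm(y):=\#\{(i,t)\in S\times T:\ s_i(t)=y,\ s_i'(t)\text{ exists},\ \pm s_i'(t)>0\}.$$

The subscript is dropped when $S=\{1,\ldots,n\}$.

**Theorem 2.** Let $Z:J\to\mathbb{C}^{n_1\times n_2}$ be $C^1$ and let $S\subseteq\{1,\ldots,n\}$. Suppose that the divided-difference operator of $Z$ on $T$ is of trace class, with singular values $d_1\ge d_2\ge\cdots$. Then there exist $p_\ell^\pm\ge0$ with $p_\ell^++p_\ell^-\le1$ and measurable functions $w_\ell^\pm:(0,\infty)\to[0,1]$ such that

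$$N_S^\pm\le\sum_\ell w_\ell^\pm\quad\text{a.e.}\qquad\text{and}\qquad\int_0^\infty w_\ell^\pm\le p_\ell^\pm d_\ell.\tag{4}$$

If $Z$ is affine, one has in addition $\sum_\ell(p_\ell^++p_\ell^-)\le|S|$. If $T=J$, one has

$$\sum_{i\in S}V^\pm(f\circ s_i)\le\sum_\ell f(p_\ell^\pm d_\ell)\qquad\text{for all }f\in\mathcal F.\tag{5}$$

Two classical ideas enter the proof. One is that eigenvectors of a Hermitian pencil are orthogonal for an indefinite form (see e.g. [5]). The other is averaging over the parameter, as in the Birman–Solomyak formula [2]. We shall also use the area formula [3, Section 3.3]: if $\lambda:J\to\mathbb{R}$ is Lipschitz and $g\ge0$ is measurable, then

$$\int_Jg(t)|\lambda'(t)|\,dt=\int_{\mathbb{R}}\ \sum_{t:\lambda(t)=y}g(t)\,dy.\tag{6}$$

In particular, given a null subset of $J$, for almost every $y$ all solutions of $\lambda(t)=y$ avoid this subset and are points where $\lambda'$ exists and is nonzero.

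*Proof of Theorem 2.* After padding with zeros, we may take $Z$ to be $n\times n$. We first reduce everything to a statement on upward crossings for Hermitian curves. We then establish an orthogonality relation between the crossings of one level, and we finally integrate over the levels.

*Step 1a:* We show that (4) implies (5). When $T=J$, we claim that, for either sign and any measurable $w_\ell:(0,\infty)\to[0,1]$ with finite integrals,

$$N_S^\pm\le\sum_\ell w_\ell\ \text{ a.e.}\quad\Longrightarrow\quad\sum_{i\in S}V^\pm(f\circ s_i)\le\sum_\ell f\Big(\int_0^\infty w_\ell\Big)\quad\text{for all }f\in\mathcal F.\tag{7}$$

Since $f'$ is nonnegative and nonincreasing, any integrable $w$ with values in $[0,1]$ satisfies

$$\int_0^\infty f'w\le\int_0^{\int w}f'\le f\Big(\int_0^\infty w\Big).\tag{8}$$

The functions $s_i$ are Lipschitz. If $f$ is Lipschitz too, then (6) gives

$$\sum_{i\in S}V^\pm(f\circ s_i)=\sum_{i\in S}\int_Jf'(s_i(t))\,(s_i'(t))_\pm\,dt=\int_0^\infty f'(y)N_S^\pm(y)\,dy,$$

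and (7) follows from (8). An arbitrary $f\in\mathcal F$ is the increasing pointwise limit of the Lipschitz functions $x\mapsto\min\{f(x),mx\}$, which belong to $\mathcal F$. As $V^\pm$ is lower semicontinuous under pointwise convergence, (7) holds in general.

*Step 1b:* We show that the remaining assertions follow from a Hermitian statement. Let $H$ be a $C^1$ curve of Hermitian matrices on $J$, with eigenvalues $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$. Choose orthonormal eigenvectors $\psi_i(t)$ measurably in $t$, for instance by orthonormalizing the columns of the spectral projectors. Suppose that the divided-difference operator of $H$ on $T$, which is self-adjoint, is of trace class. Denote its *positive* eigenvalues by $d_\ell$ and corresponding orthonormal eigenfunctions by $e_\ell$. For an index set $R$, put

$$C(y):=\{(i,t)\in R\times T:\ \lambda_i(t)=y,\ \lambda_i'(t)\text{ exists},\ \lambda_i'(t)>0\}.$$

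The statement is that there are measurable $w_\ell:\mathbb{R}\to[0,1]$ with

$$\#C(y)\le\sum_\ell w_\ell(y)\quad\text{a.e.},\qquad\int_{\mathbb{R}}w_\ell\le d_\ell\int_T\ \sum_{i\in R:\,\lambda_i'(t)>0}|\psi_i(t)^*e_\ell(t)|^2\,dt.\tag{9}$$

Granting this, consider

$$H(t)=\begin{bmatrix}0&Z(t)\\Z(t)^*&0\end{bmatrix},\qquad\text{so that }\lambda_i=s_i\text{ and }\lambda_{2n+1-i}=-s_i\text{ for }i\le n.$$

Because $D_Z(t,u)=D_Z(u,t)$, the divided-difference operator of $H$ is the Hermitian dilation of that of $Z$. Its positive eigenvalues are therefore the nonzero $d_\ell$ of the theorem. (When $d_\ell=0$, we take $w_\ell^\pm=0$ and $p_\ell^\pm=0$.)

Apply (9) with $R=S$ at the levels $y>0$, and then with $R=\{2n+1-i:i\in S\}$ at the levels $-y<0$. This gives (4), where $p_\ell^+$ and $p_\ell^-$ are the two resulting integrals over $T$. At any time $t$, each $i\in S$ contributes to at most one of these integrals. Hence, for some orthogonal projectors $\Pi(t)$ of rank at most $|S|$,

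$$p_\ell^++p_\ell^-=\int_T\|\Pi(t)e_\ell(t)\|^2dt\le1.$$

If $Z$ is affine, the kernel is constant, so $e_\ell(t)=|T|^{-1/2}x_\ell$ for some orthonormal vectors $x_\ell\in\mathbb{C}^{2n}$. It follows that $\sum_\ell(p_\ell^++p_\ell^-)\le|T|^{-1}\int_T\operatorname{tr}\Pi(t)\,dt\le|S|$.

*Step 2a:* Turning to (9), we discard a null set of times. Let $E(t)$ be the matrix, possibly with infinitely many columns, whose columns are the $\sqrt{d_\ell}\,e_\ell(t)$. Define $\widetilde E(t)$ likewise from the moduli of the negative eigenvalues, and extend both by zero outside $T$. By the trace-class assumption, $E$ and $\widetilde E$ are square-integrable for the Frobenius norm. The spectral theorem gives

$$\mathbf 1_T(t)\mathbf 1_T(u)D_H(t,u)=E(t)E(u)^*-\widetilde E(t)\widetilde E(u)^*\qquad\text{for almost all }(t,u).$$

Let $T_0$ consist of the points of $T$, interior to $J$, that are Lebesgue points of $\mathbf 1_T$, $E$, and $\widetilde E$, and at which all the Lipschitz functions $\lambda_i$ are differentiable. Then $|T\setminus T_0|=0$. Average the above identity over $[t-h,t+h]\times[u-h,u+h]$ and let $h\to0$. By continuity of $D_H$, we obtain

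$$D_H(t,u)=E(t)E(u)^*-\widetilde E(t)\widetilde E(u)^*\qquad\text{for all }t,u\in T_0,\text{ including }t=u.\tag{10}$$

Next, fix $t\in T_0$ and $i$, and let $P$ be the projector onto the eigenspace of $H(t)$ for $y:=\lambda_i(t)$. We claim that

$$PH'(t)P=\lambda_i'(t)P.\tag{11}$$

Indeed, a difference of two ordered eigenvalues never changes sign, so all the $\lambda_j$ with $\lambda_j(t)=y$ have the same derivative $c$ at $t$. The Riesz projector $P(u)$ of this group of eigenvalues is $C^1$ near $t$, and

$$\big(H(u)-(y+c(u-t))\mathrm{Id}\big)P(u)=o(u-t).$$

Differentiating at $u=t$ gives $(H'(t)-c\,\mathrm{Id})P+(H(t)-y\,\mathrm{Id})P'(t)=0$. Multiplying on the left by $P$ yields (11).

*Step 2b:* For almost every $y$, all the times occurring in $C(y)$ belong to $T_0$. Fix such a $y$, take distinct elements $(i_1,t_1),\ldots,(i_m,t_m)$ of $C(y)$, and set

$$\varphi_a:=\psi_{i_a}(t_a)\big/\sqrt{\lambda_{i_a}'(t_a)},\qquad a=1,\ldots,m.$$

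The key relation is

$$\varphi_a^*D_H(t_a,t_b)\varphi_b=\delta_{a,b}.\tag{12}$$

For $t_a=t_b$, it comes from (11). For $t_a\ne t_b$, it holds because $\varphi_a^*H(t_a)\varphi_b$ and $\varphi_a^*H(t_b)\varphi_b$ both equal $y\,\varphi_a^*\varphi_b$.

Let $z_\ell\in\mathbb{C}^m$ have entries $\sqrt{d_\ell}\,\varphi_a^*e_\ell(t_a)$. Substituting (10) into (12) and dropping the Gram matrix that comes from $\widetilde E$, we find $\mathrm{Id}_m\preceq\sum_\ell z_\ell z_\ell^*$. Let $L:=\{\ell:\|z_\ell\|>1\}$. We compress this inequality to the orthogonal complement of $\{z_\ell:\ell\in L\}$ and take traces, which gives $m-|L|\le\sum_{\ell\notin L}\|z_\ell\|^2$. In other words,

$$m\le\sum_\ell\min\{1,\|z_\ell\|^2\}.\tag{13}$$

*Step 3:* We now let the level vary. Define

$$W_\ell(y):=d_\ell\sum_{(i,t)\in C(y)}\frac{|\psi_i(t)^*e_\ell(t)|^2}{\lambda_i'(t)},\qquad w_\ell(y):=\min\{1,W_\ell(y)\}.$$

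In Step 2b we had $\|z_\ell\|^2\le W_\ell(y)$, and the finite subset of $C(y)$ was arbitrary. Thus (13) gives the first half of (9). By (6), applied to each $\lambda_i$, the integral of $W_\ell$ equals the right-hand side of the second half. This proves (9), and with it the theorem. □

*Proof of Theorem 1.* Inequality (2) is (5) for the segment, with $T=J=[0,1]$. Inequality (3) follows because $f$ is nondecreasing and $f(a)+f(b)\le2f((a+b)/2)$.

For the equality cases, write the prescribed difference as a singular value decomposition $\sum_\ell\sigma_\ell u_\ell v_\ell^*$ and take

$$X=\sum_\ell p_\ell^+\sigma_\ell u_\ell v_\ell^*,\qquad Y=-\sum_\ell p_\ell^-\sigma_\ell u_\ell v_\ell^*.\tag{14}$$

The unordered singular values along the segment are $|t-p_\ell^-|\sigma_\ell$. Each falls from $p_\ell^-\sigma_\ell$ to $0$ and then rises to $p_\ell^+\sigma_\ell$. Ordering them changes neither the total rise nor the total fall, since it amounts to a fixed permutation on each of finitely many closed subintervals. So equality holds in (2). The choice $p_\ell^\pm=1/2$ is the case $X=-Y$. □

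Taking $X=-Y$ and $f(x)=x^q$ with $q\to0$ confirms that $C=2$ cannot be lowered. Despite this factor, the crossing estimate (4) contains (1) with no loss. Indeed, singular values being ordered, those indices $i$ for which a level $y$ lies strictly between $\sigma_i(Y)$ and $\sigma_i(X)$ all move in the same direction. For almost every $y$, their number is thus at most

$$\max\{N^+(y),N^-(y)\}\le\sum_\ell\max\{w_\ell^+(y),w_\ell^-(y)\}.$$

Integrating against $f'$ and using (8) gives (1) for Lipschitz $f$, hence for all $f\in\mathcal F$.

In contrast, Audenaert's bound for incomplete sums has no pathwise version with a dimension-free constant. If $Y=-\operatorname{diag}(1,3,\ldots,2n-1)/(2n)$ and $X=Y+\mathrm{Id}$, then $s_n$ runs $2n$ times between $0$ and $1/(2n)$. Hence $V(s_n^q)=(2n)^{1-q}$, although $\sigma_1(X-Y)=1$. Theorem 1 shows that this example is extremal. Below, $\|\cdot\|_p$ is the Schatten (quasi)norm.

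**Corollary 3.** For $0<q<1$, each singular value satisfies, along the segment from $Y$ to $X$,

$$V(s_i^q)\le2^{1-q}\|X-Y\|_{q/(1-q)}^q,\qquad\text{for instance}\qquad V(\sqrt{s_i})\le\sqrt{2\|X-Y\|_1}.$$

The constant is attained in every dimension for $i=n$.

*Proof.* Take $S=\{i\}$ and $p_\ell:=p_\ell^++p_\ell^-$, so that $\sum_\ell p_\ell\le1$. By (2) and concavity, $V(s_i^q)\le2^{1-q}\sum_\ell p_\ell^q\,\sigma_\ell(X-Y)^q$. Hölder's inequality with exponents $1/q$ and $1/(1-q)$ gives the bound, and the example above gives equality. □

We can also return to the spectral shift function $\xi$ of a Hermitian pencil. Hundertmark and Simon [6] proved the next inequality, for operators as well, with $|\xi|$ in place of $N$. The two functions agree almost everywhere when $B$ is semidefinite. In general one only has $|\xi|\le N$, and it turns out that the cancellations in $\xi$ are not needed.

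**Corollary 4.** Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian and let $N(y):=\sum_{t\in[0,1]}\dim\ker(A+tB-y\,\mathrm{Id})$. For every convex $\Phi:\mathbb{R}_+\to\mathbb{R}_+$ with $\Phi(0)=0$,

$$\int_{\mathbb{R}}\Phi(N(y))\,dy\le\sum_{\ell=1}^n\big(\Phi(\ell)-\Phi(\ell-1)\big)\sigma_\ell(B).$$

*Proof.* For almost every $y$, $N(y)$ is the number of upward crossings plus the number of downward crossings. Apply (9), with all indices, to $A+tB$ and to $-A-tB$. The first application involves the positive eigenvalues of $B$ and the second the negative ones. After relabeling, we get $N\le\sum_\ell w_\ell$ a.e., with $0\le w_\ell\le1$ and $\int w_\ell\le\sigma_\ell(B)$. Therefore

$$\int_{\mathbb{R}}(N-j)_+\le\sum_{\ell>j}\int_{\mathbb{R}}w_\ell\le\sum_{\ell>j}\sigma_\ell(B),\qquad j=0,1,\ldots$$

This is the result for $\Phi(x)=(x-j)_+$. On the nonnegative integers, every admissible $\Phi$ is a nonnegative combination of these functions. □

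For segments of unrestricted dimension, the estimate (4) has a converse.

**Proposition 5.** Let $d_1\ge\cdots\ge d_r>0$ and let $\nu^\pm$ be nonnegative integer-valued step functions on $(0,\infty)$, with finitely many steps and bounded support. Suppose that $\nu^\pm\le\sum_{\ell=1}^rw_\ell^\pm$ a.e., where $0\le w_\ell^\pm\le1$ and $\int(w_\ell^++w_\ell^-)\le d_\ell$. Then there are real symmetric matrices $X,Y$ of some size, with $\operatorname{rank}(X-Y)\le r$ and $\sigma_\ell(X-Y)\le d_\ell$ for $\ell\le r$, whose segment satisfies $N^\pm=\nu^\pm$ a.e. for $T=[0,1]$.

*Proof.* Define $\nu$ and $w_\ell$ on $\mathbb{R}\setminus\{0\}$ by $\nu(\pm y)=\nu^\pm(y)$ and $w_\ell(\pm y)=w_\ell^\pm(y)$ for $y>0$. On a step $\Delta$ where $\nu=m\ge1$, choose $0\le c_\ell\le\int_\Delta w_\ell\le|\Delta|$ with $\sum_\ell c_\ell=m|\Delta|$. Following McNaughton's rule [7], view $\Delta$ as a circle and lay arcs of lengths $c_1,\ldots,c_r$ end to end. They cover $\Delta$ exactly $m$ times and none overlaps itself. Collecting the arcs over all steps, we obtain $\nu=\sum_\ell\mathbf 1_{\Omega_\ell}$ a.e., where each $\Omega_\ell$ is a finite union of intervals with $|\Omega_\ell|\le d_\ell$.

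Write one such set, up to finitely many points, as $\Omega=\bigcup_j(\beta_j,\alpha_j)$ with $\beta_1<\alpha_1<\beta_2<\cdots$. As in the classical converse of interlacing (see e.g. [9]), we have

$$\prod_j\frac{y-\alpha_j}{y-\beta_j}=1-\sum_j\frac{v_j^2}{y-\beta_j}\qquad\text{for a real vector }v\text{ with }\|v\|^2=|\Omega|,$$

since all the residues are negative. A number $y\notin\{\beta_j\}$ is an eigenvalue of $\operatorname{diag}(\beta)+tvv^\top$ exactly when the product equals $1-1/t$, and it is then simple. This happens for one $t\in(0,1)$ if $y\in\Omega$ and for none otherwise. So the eigenvalues, which increase with $t$, sweep $\Omega$ exactly once.

Let the segment be the direct sum of these pencils over $\ell$. Its eigenvalues cross almost every level $y$ upward exactly $\nu(y)$ times, and never downward. Their moduli are the singular values, whence $N^\pm=\nu^\pm$ a.e. The nonzero singular values of $X-Y$ are the nonzero $|\Omega_\ell|$, which gives the required bounds. □

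We now turn to low-rank recovery. Fix $f\in\mathcal F$, an integer $1\le r<n$, and a linear map $\mathcal A:\mathbb{C}^{n_1\times n_2}\to\mathbb{C}^m$. Write

$$F_{\rm head}(M):=\sum_{\ell\le r}f(\sigma_\ell(M)),\qquad F_{\rm tail}(M):=\sum_{\ell>r}f(\sigma_\ell(M)),\qquad F:=F_{\rm head}+F_{\rm tail}.$$

By [4, Theorem 2], minimizing $F$ recovers all matrices $X$ of rank at most $r$ from $\mathcal A(X)$ exactly when $F_{\rm head}<F_{\rm tail}$ on $\ker(\mathcal A)\setminus\{0\}$. For the nuclear norm, convexity then makes the objective decrease all along the segment from any feasible $Y$ to $X$. For a concave penalty, it may have to climb on the way. The total climb is at most $\sum_iV^+(f\circ s_i)$, and this quantity is governed by the stable form of the null space property.

**Theorem 6.** Consider the two properties

$$F_{\rm head}(M)\le\rho\,F_{\rm tail}(M)\qquad\text{for all }M\in\ker(\mathcal A),\tag{15}$$

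$$\sum_{i=1}^nV^+(f\circ s_i)\le\kappa\,\big(F(Y)-F(X)\big)\qquad\text{whenever }\operatorname{rank}(X)\le r\text{ and }\mathcal A(Y)=\mathcal A(X),\tag{16}$$

where $s_i(t)=\sigma_i((1-t)Y+tX)$ on $[0,1]$. If (15) holds with $0\le\rho<1$, then (16) holds with $\kappa=4\rho/(1-\rho)$. If (16) holds with $\kappa=\rho/(1-\rho)$ for some $0\le\rho<1$, then (15) holds.

*Proof.* Assume (15), take $X,Y$ as in (16), and set $M:=X-Y$ and $\tau:=\sigma_{r+1}(M)$.

We first show that $N^+\le r$ a.e. Let $H$ be the Hermitian dilation of the segment, and consider $k$ upward crossings of a level $y>0$ as in Step 2b. The kernel $D_H$ is constant and $H(1)=H(t_b)+(1-t_b)D_H$, so (12) gives

$$\varphi_a^*\big(H(1)-y\,\mathrm{Id}\big)\varphi_b=(1-t_b)\,\delta_{a,b}.$$

Since $t_b<1$, the matrix $H(1)$ has at least $k$ eigenvalues above $y$. Hence $k\le\operatorname{rank}(X)\le r$.

Next, Weyl's inequality applied to $X-(1-t)M$ shows that $s_i\le\tau$ for $i>2r$. The levels above $\tau$ are thus crossed only by indices in $S:=\{1,\ldots,\min\{2r,n\}\}$. Apply Theorem 2 with this $S$, and put

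$$w:=\min\Big\{1,\ \mathbf 1_{(0,\tau]}+\frac1r\sum_{\ell>r}w_\ell^+\Big\},\qquad\text{so that}\qquad\int_0^\infty w\le\tau+\frac{\tau}{r}\sum_{\ell>r}p_\ell^+\le3\tau.$$

We have $N^+\le\sum_{\ell\le r}w_\ell^++rw$ a.e. Where $w=1$, this follows from $N^+\le r$. Elsewhere $y>\tau$, so $N^+=N_S^+$ and it follows from (4). Using (7), then $f(3\tau)\le3f(\tau)$ and $rf(\tau)\le F_{\rm head}(M)$, we arrive at

$$\sum_{i=1}^nV^+(f\circ s_i)\le F_{\rm head}(M)+rf(3\tau)\le4F_{\rm head}(M).\tag{17}$$

On the other hand, (1) applied to $X$ and $M$ gives the usual estimate $F(Y)-F(X)\ge F_{\rm tail}(M)-F_{\rm head}(M)$. Together with (15), it yields $(1-\rho)F_{\rm head}(M)\le\rho\,(F(Y)-F(X))$. In view of (17), this proves (16).

Conversely, given $M\in\ker(\mathcal A)$, define $X$ and $Y$ by (14), with $p_\ell^+=1$ for $\ell\le r$ and $p_\ell^-=1$ for $\ell>r$. Then (16) reads $F_{\rm head}(M)\le\kappa\,(F_{\rm tail}(M)-F_{\rm head}(M))$, which is (15) when $\kappa=\rho/(1-\rho)$. □

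We do not know whether the factor $4$ can be removed.

We close with a curve that is not a segment. Let $G(z)=G_0+C(z\,\mathrm{Id}-A)^{-1}B$ be a transfer function, with the spectrum of $A$ in the open left half-plane. Its Hankel singular values $h_\ell$ are the square roots of the eigenvalues of the product of its two Gramians. For $Z(t)=G(\mathrm it)$, the resolvent identity gives $D_Z(t,u)=-\mathrm i\,C(\mathrm it\,\mathrm{Id}-A)^{-1}(\mathrm iu\,\mathrm{Id}-A)^{-1}B$. By Plancherel's theorem, the corresponding operator on $\mathbb{R}$ has singular values $2\pi h_\ell$, and restricting it to a compact interval does not increase them. Therefore (5) shows that, for every $f\in\mathcal F$, the curves $t\mapsto f(\sigma_i(G(\mathrm it)))$ have a combined total variation over $\mathbb{R}$ of at most $2\sum_\ell f(\pi h_\ell)$.
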